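\documentclass{article}

\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Cnt}{\mathsf{Cnt}}

\title{``The eye of a needle'': The dumbest optimizer generalizes\\ through a single neuron, and is not robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

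\begin{document}
\maketitle

\begin{abstract}
Draw $\hat\theta$ uniformly from the width-$W$ depth-$D$ ReLU parameters in $[-M,M]$ that fit $n$ labels to precision $\tau$. Madhow and Wang proved that $\hat\theta$ generalizes when a small ``witness'' network explains the labels, by exhibiting many large networks that imitate the witness at every input. We show that, in deep architectures, $\hat\theta$ is almost never such a network. Let $G=M\sqrt{W/6}>1$, and suppose $D\log G$ exceeds $W$ by logarithmic factors. With two or more outputs, every training input and nearly every correctly predicted input passes through a hidden layer with \textbf{at most one active neuron}. The data are then fitted by space-filling curves, which rules out robustness. For noiseless labels from the identity map on $[-1,1]^2$ and $\tau\ll D^{-1/2}$, the risk is $O(D\log G/n)$, yet nearly every input is within $3\tau$ of a mispredicted one. This persists until $n$ is exponential in $D/\log^2(1/\tau)$. At larger depths, and for any number of outputs, $\hat\theta$ is essentially a \textbf{step function} with at most $D$ values. The cause is that random layers amplify their input, and the cheapest way to undo the amplification is to narrow a layer.
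\end{abstract}

\section{Introduction}

A neural network can generalize without help from its optimizer. Parameters drawn at random from those that fit the training data often perform well in experiments \citep{chiang}, and provably do so when the labels come from a much smaller network \citep{buzaglo,harel,dziugaite}. \citet{madhow} established this for regression with deep ReLU networks and continuous weights. They start from a small \emph{witness} that explains the data and build a large volume of \emph{deep lifts}, which are big networks that nearly agree with the witness at every input.

This argument shows that the lifts outweigh the interpolators with large test error. It does not compare them with the other interpolators of small test error, so it does not say what kind of network is drawn. The difference matters, because a lift is accurate even at adversarially chosen inputs. \citet{madhow} remark in a footnote that their proof does not transfer robustness to the sampled network. We ask:
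\begin{center}\textbf{does a random interpolator resemble its witness?}\end{center}

Let $\mathcal C_M(W,D)$ be the set of width-$W$ depth-$D$ parameters with entries in $[-M,M]$, and let $g_\theta:\R^p\to\R^s$ be the function computed by $\theta$. Given data $(x_i,y_i)_{i\le n}$, the learner returns
\[
\hat\theta\sim\operatorname{Unif}(S),\qquad S:=\{\theta\in\mathcal C_M(W,D):\ \|g_\theta(x_i)-y_i\|_\infty\le\tau\text{ for all }i\}.
\]
Inputs lie in $\X=[-X,X]^p$, and $\Ball(x,r):=\{x'\in\X:\|x'-x\|_\infty\le r\}$. For a target $f$ and an input distribution $\mu_X$, the \emph{adversarial risk} at precision $t$ and radius $r$ is
\[
\Delta^r_t(\theta):=\Pr_{x\sim\mu_X}\Big[\sup_{x'\in\Ball(x,r)}\|g_\theta(x')-f(x')\|_\infty>t\Big].
\]
The risk studied by \citet{madhow} is $\Delta_\tau:=\Delta_\tau^0$. The behavior of $\hat\theta$ is governed by the \emph{gain} $G:=M\sqrt{W/6}$, the factor by which a typical layer stretches its input. The value $G=1$ is the scale of \citet{he}. We allow any $G$ bounded away from $1$ from above, which includes all $M\ge1$. For a fixed witness, the following hold once $D\log G$ exceeds $W$ by factors logarithmic in $n,W,G$ and $1/\tau$.

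\noindent\textbf{One active neuron.} If $s\ge2$, then every training input, and all but an exponentially small mass of the correctly predicted inputs, meets a hidden layer in which at most one of the $W$ neurons is active (Theorem \ref{thm:neck}). Every input that does not is exponentially close to a point where the output explodes or a whole layer is inactive (Theorem \ref{thm:everywhere}).

\noindent\textbf{Generalization without robustness.} It follows that $g_{\hat\theta}$ cannot uniformly approximate a target that is locally two-dimensional (Corollary \ref{cor:robust}). For the identity map on $[-1,1]^p$ with $p\ge2$, with high probability,
\[
\Delta_\tau(\hat\theta)=O\Big(\frac{D\log G}{n}\Big),\qquad\text{but}\qquad \Delta_\tau^{3\tau}(\hat\theta)\ge1-2p\tau-D(5\tau)^p .
\]
This holds for all $n\le G^{cD/\log^2(e/\tau)}$. For $M\ge1$, \emph{every} interpolator is uniformly accurate after $G^{CD}$ samples. So, up to logarithms in the exponent, the random interpolator needs as many samples to become robust as the worst interpolator does.

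\noindent\textbf{Step functions.} If the depth is larger by a further factor polynomial in $1/\tau$, then for any $s\ge1$ nearly every correctly predicted input meets a layer with \emph{no} active neuron (Theorem \ref{thm:step}). On these inputs $g_{\hat\theta}$ takes at most $D$ values. Even for $f(x)=x$, its Lipschitz constant is exponential in $D$.

\noindent\textbf{Key techniques.} A typical network has outputs of size about $G^D$, and an interpolator must bring them down to the size of the labels. We show that amplifying a signal without distortion costs almost no volume, while attenuation is expensive. Attenuating one active neuron costs a factor of about $G^{-D}$, and attenuating two costs about $G^{-2D}$ or worse. It is therefore cheaper to pack all the outputs into the digits of one number, attenuate that number, and unpack it.

The main difficulty is to pass from most inputs to all inputs. A network could use two neurons only on exponentially thin slivers, which no sample detects, and repair its errors there. We exclude this with an anti-concentration bound for a single layer that holds over an arbitrary compact set of inputs.

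\subsection{Related work}

Besides \citet{madhow}, the closest work is that of \citet{jacot}. He shows that global minimizers of an $\ell_2$-regularized loss become approximately rank one at large depth, and that rank-one fits stop being optimal once $n$ is exponential in the depth; see also \citet{timor}. Our learner has no regularizer and does no optimization, and its bottleneck is exact. Other results on non-robustness concern unconditioned random networks \citep{daniely,bbc}, gradient flow \citep{vardi,frei}, noisy labels \citep{bubeck,peng}, or worst-case targets \citep{berner}. To our knowledge, neither the bottleneck nor the failure of robustness was known for random interpolators. Appendix \ref{apdx:related} gives further context and credits the tools we borrow.

\section{Preliminaries}

We use the architecture of \citet{madhow}. A parameter $\theta$ consists of matrices $W_1\in\R^{W\times p}$ and $W_2,\dots,W_D\in\R^{W\times W}$, biases $b_k\in\R^W$, and a readout $R\in\R^{s\times W}$. With $\sigma$ the ReLU,
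\[
h_0(x)=x,\qquad h_k(x)=\sigma(W_kh_{k-1}(x)+b_k),\qquad g_\theta(x)=Rh_D(x).
\]
Let $\Pi$ be the uniform probability measure on $\mathcal C_M(W,D)$, so that $\hat\theta\sim\Pi(\,\cdot\mid S)$. Fix a number $G_0>1$. Constants $c,C,C_0$ depend only on $p,s,X$ and $G_0$.

\begin{definition}[Neck and default outputs]
The \emph{neck} of $\theta$ at $x$ is the least number of active neurons in a hidden layer:
\[
\kappa_\theta(x):=\min_{1\le k\le D}\#\{j:h_k(x)[j]>0\}.
\]
The $k$th \emph{default output} $o_k\in\R^s$ is obtained by setting $h_k=0$ and running the rest of the network.
\end{definition}

\begin{remark}[What a narrow neck means]\label{rem:neck}
If $\kappa_\theta(x)=0$, then $g_\theta(x)\in\{o_1,\dots,o_D\}$. If $\kappa_\theta(x)\le1$, then some $h_k(x)$ lies on a coordinate ray, and the later layers map that ray to a piecewise linear curve. Hence $g_\theta(\{\kappa_\theta\le1\})$ lies in a finite union of lines.
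\end{remark}

\section{Regression setting}

\begin{assumption}[Deep regime at level $\ell$]\label{ass:deep}
Let $0<\tau\le1$ and $A,F\ge1$. The data satisfy $x_i\in\X$ and $\|y_i\|_\infty\le F$, and some witness $\theta^\star\in\mathcal C_A(w,d)$ satisfies $\|g_{\theta^\star}(x_i)-y_i\|_\infty\le\tau/2$ for all $i$. For a sufficiently large constant $C_0$, we have $G\ge G_0$, $W\ge w+C_0$, and
\[
D\log G\ \ge\ C_0K,\qquad K:=Ww\ell+w^2\ell^2\log(AGWnF/\tau).
\]
\end{assumption}

We use the assumption at two levels,
\[
\ell_1:=d+\log(F/\tau)\qquad\text{and}\qquad \ell_0:=d+(F/\tau)^{2s}\ \ge\ \ell_1 .
\]
For a given admissible width, it holds for every large enough depth. It also holds for every large enough $M$ once $D\ge2C_0w^2\ell^2$. Since $n$ enters only through its logarithm, the sample may be exponentially large. Throughout, we write
\[
B:=G^{D/20},\qquad r_0:=G^{-D/(20p)} .
\]
The assumption implies $B\ge F+1$ and $r_0\le\tau$. Our three theorems hold for every fixed dataset that satisfies it, and their probabilities refer to the draw of $\hat\theta$ alone.

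\begin{remark}[The learner generalizes in this regime]\label{rem:gen}
Suppose the $x_i$ are i.i.d.\ from $\mu_X$, $y_i=f(x_i)$, and Assumption \ref{ass:deep} holds almost surely at level $\ell_1$. The argument of \citet{madhow}, applied with our volume bound, gives $\Delta_\tau(\hat\theta)\le(2D\log G+\log\frac1\delta)/n$ with probability at least $1-\delta$. See Appendix \ref{apdx:main}.
\end{remark}

\subsection{Regression with several outputs}

\begin{theorem}[One active neuron]\label{thm:neck}
Let $s\ge2$ and let Assumption \ref{ass:deep} hold at level $\ell_1$. Let $\mu_X$ be any distribution on $\X$. With probability at least $1-G^{-D/3}$, we have $\kappa_{\hat\theta}(x_i)\le1$ for all $i$, and
\[
\mu_X\{x:\ \kappa_{\hat\theta}(x)\ge2,\ \|g_{\hat\theta}(x)\|_\infty\le B\}\le G^{-D/3}.
\]
\end{theorem}

The narrow layer and its active neuron may depend on the input. By Remark \ref{rem:neck}, the correct predictions of $\hat\theta$ essentially all lie on finitely many curves. The risk can still be small, because a curve can pass within $\tau$ of every point of a cube.

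Theorem \ref{thm:neck} ignores a set of tiny measure, which an adversary need not do. The next theorem describes that set.

\begin{theorem}[Every input]\label{thm:everywhere}
Let $s\ge2$ and let Assumption \ref{ass:deep} hold at level $\ell_1$. With probability at least $1-G^{-D/10}$, the following holds for all $x\in\X$. If $\kappa_{\hat\theta}(x)\ge2$, then some $x'\in\Ball(x,r_0)$ satisfies
\[
\|g_{\hat\theta}(x')\|_\infty>B\qquad\text{or}\qquad\kappa_{\hat\theta}(x')=0 .
\]
\end{theorem}

To draw a conclusion about robustness, we need the target to be two-dimensional in a weak sense. Call $f$ \emph{$(r,t)$-planar at $x$} if there are a projection $\pi$ onto two output coordinates and a continuous map $\psi:[-t,t]^2\to\Ball(x,r)$ with $\pi f(\psi(z))=\pi f(x)+z$ for all $z$.

\begin{corollary}[Errors in every small ball]\label{cor:robust}
On the event of Theorem \ref{thm:everywhere}, the following holds for all $f:\X\to[-F,F]^s$, $x\in\X$, $r\ge r_0$ and $t\in(0,1]$. If $f$ is $(r,t)$-planar at $x$, and $\|f-o_k\|_\infty\ge t$ on $\Ball(x,2r)$ for every $k$, then
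\[
\sup_{x'\in\Ball(x,2r)}\|g_{\hat\theta}(x')-f(x')\|_\infty\ge t .
\]
\end{corollary}

\noindent\textbf{Example: the identity map.} Let $p=s\ge2$, let $\mu_X$ be uniform on $\X=[-1,1]^p$, and let $f(x)=x=\sigma(x)-\sigma(-x)$. Write $\ell=\log(e/\tau)$. Assumption \ref{ass:deep} holds when $G\ge G_0$, $W\ge C$ and
\begin{equation}\label{eq:identity regime}
D\log G\ge C\big(W\ell+\ell^2\log(GW/\tau)\big),\qquad n\le G^{D/(C\ell^2)} .
\end{equation}
Remark \ref{rem:gen} then bounds the risk. Yet, with probability at least $1-2G^{-D/10}$,
\begin{align}
\mu_X\{\kappa_{\hat\theta}\ne1\}&\le\Delta_\tau(\hat\theta)+D\tau^p+G^{-D/3},\label{eq:id1}\\
\Delta_t^{3t}(\hat\theta)&\ge1-2pt-D(5t)^p\quad\text{for every }t\ge\tau,\label{eq:id2}\\
\textstyle\sup_\X\|g_{\hat\theta}-f\|_\infty&\ge\tfrac15D^{-1/p}.\label{eq:id3}
\end{align}
Think of $\tau$ as a numerical precision, much smaller than $D^{-1/p}$. By \eqref{eq:id2}, errors of size $t$ occur within $3t$ of nearly every input, at every scale $\tau\le t\ll D^{-1/p}$. By \eqref{eq:id3}, the uniformly accurate parameters form an exponentially small fraction of $S$. When $M\ge1$, these include the deep lifts of \citet{madhow}, whose adversarial risk is zero at every radius. In that case the sample size needed for uniform error $2\tau$ lies between $G^{D/(C\ell^2)}$ and $G^{CD}$.

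\noindent\textbf{Example: targets of rank at least two.} Suppose $f$ is bounded by $F$ and continuously differentiable near an interior point of $\X$ at which its Jacobian has rank at least two. On the event of Theorem \ref{thm:everywhere}, and for $D$ large in terms of $f$, we have $\sup_\X\|g_{\hat\theta}-f\|_\infty\ge c_fD^{-1/2}$. The constant $c_f>0$ depends on neither $n$ nor $\tau$. Details for all examples are in Appendix \ref{apdx:examples}.

\subsection{Regression with very deep networks}

With one output, the readout is itself a single neuron, so the argument above forces no narrow hidden layer. At larger depths a second mechanism takes over, whatever the value of $s$.

\begin{theorem}[Step functions]\label{thm:step}
Let $s\ge1$ and let Assumption \ref{ass:deep} hold at level $\ell_0$. Let $\mu_X$ be any distribution on $\X$. With probability at least $1-G^{-D/3}$, we have $\kappa_{\hat\theta}(x_i)=0$ for all $i$, and
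\[
\mu_X\{x:\ \kappa_{\hat\theta}(x)\ge1,\ \|g_{\hat\theta}(x)\|_\infty\le B\}\le G^{-D/3}.
\]
\end{theorem}

Such a network behaves like a decision list: its prediction depends only on the last layer that the input switches off. A depth polynomial in $1/\tau$ is necessary here. Indeed, \eqref{eq:id1} shows that the neck is typically exactly one when $D\ll\tau^{-p}$ and the risk is small.

\noindent\textbf{Example: a straight line.} Let $f(x)=x$, let $\mu_X$ be uniform on $[-1,1]$, and let $\tau\le1/4$. Under the hypothesis of Theorem \ref{thm:step}, with probability at least $1-G^{-D/3}-2(7/8)^n$,
\[
\mu_X\{g_{\hat\theta}'\ne0\}\le\Delta_\tau(\hat\theta)+G^{-D/3},\qquad \operatorname{Lip}(g_{\hat\theta})\ge\tfrac12G^{D/3}.
\]
So $\hat\theta$ learns the values of $f$ and not its slope. A shift of the input is an additive disturbance of the first layer, so $\hat\theta$ also fails to inherit the witness's disturbance stability in the sense of \citet{madhow}.

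\section{Proof Sketch}

For any set $E$ of parameters, $\Pr[\hat\theta\in E]\le\Pi(E)/\Pi(S)$. Generalization proofs make such a ratio small by using the randomness of the sample. Our numerators do not involve the sample, so we must determine the exponent of $G^{-D}$ on both sides. The three lemmas below do this. All of them assume Assumption \ref{ass:deep} at level $\ell_1$.

\noindent\textbf{Cheap interpolators.}
\begin{lemma}[Denominator]\label{lem:denominator}
$\Pi(S)\ge G^{-1.01D}$. If the assumption holds at level $\ell_0$, then $\Pi(S)\ge G^{-0.01D}$.
\end{lemma}
The first few layers run the witness and write the leading digits of its $s$ outputs into one number. The last few layers read the digits back. These layers cost a factor $e^{-O(K)}$ in volume. The layers in between are left almost unconstrained. A signal that is small enough never changes their activation pattern, so they act on it as an affine map with gain about $G^D$. A single weight of size about $G^{-D}$ then removes the gain.

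At level $\ell_0$ we avoid even this weight. We count the number down until a whole layer switches off, which erases the large scale. We then use the biases to count the layers that remain.

\noindent\textbf{The price of a wide neck.}
\begin{lemma}[Numerator at one input]\label{lem:point}
For $j\in\{1,2\}$ with $j\le s$, and any $x\in\X$,
\[
\Pi\big[\kappa_\theta(x)\ge j,\ \|g_\theta(x)\|_\infty\le B\big]\le G^{-0.9jD}.
\]
\end{lemma}
A layer with $j$ active neurons shrinks its input by a factor $t$ only if $j$ independent preactivations are small, which has probability $O(t^j)$. So its gain has negative moments of every order below $j$, and these moments multiply across layers. Lemmas \ref{lem:denominator} and \ref{lem:point} give Theorems \ref{thm:neck} and \ref{thm:step}.

\noindent\textbf{Ruling out slivers.}
\begin{lemma}[Numerator on a cube]\label{lem:cube}
For $s\ge2$ and any closed cube $Q\subseteq\X$,
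\[
\Pi\Big[\min_Q\kappa_\theta\ge1,\ \max_Q\kappa_\theta\ge2,\ \max_Q\|g_\theta\|_\infty\le B\Big]\le G^{-1.2D}.
\]
\end{lemma}
The point $x^*$ with a wide neck depends on all the weights, and a union bound over its location would lose more than Lemma \ref{lem:point} provides. We instead follow $x^*$ together with a fixed point $x^\circ\in Q$. Suppose a layer nearly vanishes at both. If the two points enter it in nearly the same direction, then two preactivations are small at $x^\circ$. If not, we can shift the weights so that nothing changes at $x^\circ$ while every preactivation falls at $x^*$. A short shift would switch the layer off at $x^*$, so the weights lie in a thin shell. Either way there is a second coincidence, in addition to the one at $x^\circ$. This lifts the exponent above $1.01$, which gives Theorem \ref{thm:everywhere}.

\section{Conclusion}

Deep lifts certify that a random interpolator generalizes, but in deep architectures they do not describe it. The typical interpolator sends its inputs through one neuron or none, and is not robust even on noiseless linear data. Uniform sampling is enough for generalization in this regime, and robustness must come from some other preference.

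The results have limits. The constant $C_0$ is large and we have not optimized it. The errors guaranteed by Corollary \ref{cor:robust} are proportional to the perturbation radius. We do not treat the wide regime $W\gg D\log G$, or classification, where outputs need not be attenuated.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

\appendix

\section{Extended related work}\label{apdx:related}

\noindent\textbf{Depth and random sampling.} \citet{alexander} prove that depth helps random interpolators in linear matrix factorization, while \citet{peleg} find empirically that it can hurt in nonlinear networks. \citet{lu} show that unconditioned narrow networks eventually lose a whole layer and become constant. For a given input, that takes a depth exponential in $W$. In Theorem \ref{thm:step} it is the conditioning that switches layers off, at a depth linear in $W$.

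\noindent\textbf{Borrowed tools.} Lemma \ref{lem:lift} is a rescaled form of the lift of \citet{madhow}. Switching neurons off through the signs of their weights, and letting a later layer absorb an affine map computed by redundant layers, both appear in \citet{nagayasu}. They constrain every neuron of those layers, which would be too expensive here. The pattern of encoding, carrying and decoding is used by \citet{jacot} and \citet{park}, and the latter also separate average from uniform approximation by a topological argument. Our code is Lebesgue's space-filling curve, implemented by bit extraction \citep{bmm,schmidt}. The shifting argument of Lemma \ref{lem:two point} is in the spirit of the isolation lemma \citep{mvv}.

\section{Conventions}

The constants $c,C$ may change from line to line, and $C_0$ is chosen last. Set $\eta:=\min\{1,\log G_0\}/1000$, so that $e^{\eta D}\le G^{0.001D}$. Assumption \ref{ass:deep} gives
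\[
W\ge C_0,\qquad W^{-1/2}\le M\le G,\qquad D\ge C_0\ell,\qquad WnF/\tau\le G^{D/C_0}.
\]
Write $(W_k\ \ b_k)=MV_k$. Under $\Pi$, the entries of $V_k$ are independent and uniform on $[-1,1]$. We use two facts about a uniform vector $U\in[-1,1]^m$.
\begin{enumerate}[label=(F\arabic*)]
\item For a unit vector $v$, the variable $Z=\langle U,v\rangle$ is symmetric, with $\E Z^2=1/3$ and $\E Z^4\le1/3$. Its density is at most $1$, because hyperplane sections of a unit cube have volume at most $\sqrt2$ \citep{ball}.
\item If $O$ has $k\le s+2$ orthonormal columns, then $O^\top U$ has density at least $c$ on the centered ball of radius $c$. Indeed, $\sqrt3\,O^\top U$ is isotropic and log-concave, and every such density on $\R^k$ is at least $2^{-8k}$ on the ball of radius $1/9$ \citep[Theorem 5.14]{lovasz}.
\end{enumerate}

\section{Cheap interpolators}

A \emph{block} is a sequence of ReLU layers with no readout. A layer of the large network is in \emph{state} $y\in\R^u$ if its activation is $y$ padded with zeros. States are nonnegative. So, in the next layer, we can \emph{switch off} a neuron by requiring its bias and its first $u$ weights to be nonpositive. This has probability $2^{-(u+1)}$.

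\subsection{Lifting a block}

\begin{lemma}\label{lem:lift}
Let $\Phi$ be a block of $k$ layers, with input dimension and widths at most $u\le W$, and with parameters in $[-A',A']$ for some $A'\ge1$. Let $a_0,\rho\in(0,1]$ and $a:=a_0(2A'W)^{-k}$.
\begin{enumerate}[label=(\roman*)]
\item If the parameters of $\tilde\Phi$ are within $\rho$ of those of $\Phi$, then at any input $y$ all their preactivations and outputs differ by at most $\rho(4A'u)^k\max\{1,\|y\|_\infty\}$.
\item With probability at least $(a\rho/G)^{2ku^2}e^{-CkuW}$, any $k$ given consecutive layers send every state $a_0y$ to the state $a\tilde\Phi(y)$, for one such $\tilde\Phi$. For the first $k$ layers, the same holds with $a_0=1$ and inputs $y\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $H=\max\{1,\|y\|_\infty\}$. The activations of $\Phi$ in layer $i$ are at most $(2A'u)^iH$. The errors therefore satisfy $\varepsilon_i\le2A'u\,\varepsilon_{i-1}+\rho(2A'u)^iH$, which gives $\varepsilon_i\le i\rho(2A'u)^iH\le\rho(4A'u)^iH$.

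(ii) Let $a_i=a_0(2A'W)^{-i}$. In layer $i$, require the leading weights to be those of $\tilde\Phi$ divided by $2A'W$, and the leading biases to be those of $\tilde\Phi$ multiplied by $a_i$. These numbers are at most $1/W\le M$ in magnitude. There are at most $2ku^2$ of them, and as $\tilde\Phi$ varies each ranges over an interval of length at least $2a\rho$. Switch off all other neurons. In the first layer of the network, do so by requiring a bias below $-M/2$ and weights of magnitude at most $M/(2p(X+1))$, which has probability at least $c$ per neuron. Positive homogeneity of $\sigma$ gives the claim.
\end{proof}

\subsection{Amplifier gadget}

Set $\epsilon:=\eta/(10(s+2)^2)$ and $\beta_L:=W^{-4}(e^{-4\epsilon}G)^L$. Then $W^{-4}G^{L/2}\le\beta_L\le G^L$.

\begin{lemma}\label{lem:amplifier}
Let $u\le s+1$, $L\ge1$ and $\rho\in(0,1]$. Fix $L+2$ consecutive layers that do not include the first. With probability at least $e^{-\eta L-CW}(\rho/G)^C$, they send every state $y\in[0,1]^u$ to a state $y'\in\R^u$ with $\|y'-\beta_Ly\|_\infty\le\rho\beta_L$.
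\end{lemma}

\begin{proof}
Let $\zeta=W^{-3}e^{-3\epsilon L}$ and $\rho'=\rho/(u+3)$.

\textbf{Entry layer.} Require the leading $u\times u$ weights to be within $\zeta\rho'$ of $\zeta I$ and the leading $u$ biases to be within $\zeta\rho'$ of zero. Switch off the other neurons. This has probability at least $(\zeta\rho'/G)^{u(u+1)}e^{-CW}$. The new state $\xi$ satisfies $\|\xi-\zeta y\|_\infty\le(u+1)\zeta\rho'$, so $\xi\in[0,2\zeta]^u$.

\textbf{Free layers.} We maintain the following after $k$ of the next $L$ layers. For all $\xi\in[0,2\zeta]^u$, the activation with a $1$ appended equals $Y_k(\xi,1)$, where $Y_k\in\R^{(W+1)\times(u+1)}$ has all its singular values in
\[
\big[(e^{-\epsilon}G)^k,\ (k+1)(e^{\epsilon}G)^k\big].
\]
This holds for $k=0$. Since $k+1\le e^{\epsilon k}/\epsilon$, the condition number of $Y_k$ is at most $e^{3\epsilon L}/\epsilon$. Let $v$ be its last column. For every $U\in[-1,1]^{W+1}$ and every such $\xi$,
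\begin{equation}\label{eq:no kink}
|\langle U,Y_k(\xi,1)\rangle-\langle U,v\rangle|\le\sqrt{W+1}\cdot\epsilon^{-1}e^{3\epsilon L}\|v\|_2\cdot2\zeta\sqrt u<\|v\|_2/W^2,
\end{equation}
because $W\ge C_0$.

Let $MU_1,\dots,MU_W$ be the rows of the next layer, biases included. Let the columns of $O$ be an orthonormal basis for the range of $Y_k$. Call the layer \emph{good} if $|\langle U_j,v\rangle|\ge\|v\|_2/W^2$ for all $j$, and the eigenvalues of
\[
\Sigma:=\frac6W\sum_{j=1}^W\mathbf 1\{\langle U_j,v\rangle>0\}\,(O^\top U_j)(O^\top U_j)^\top
\]
lie in $[e^{-2\epsilon},e^{2\epsilon}]$. By (F1), the first condition fails with probability at most $2/W$. The symmetry $U_j\mapsto-U_j$ gives $\E\Sigma=I$, and each entry of $\Sigma$ has variance at most $12/W$. By Chebyshev's inequality, the layer is good with conditional probability at least $1-C/W\ge e^{-\epsilon}$.

In a good layer, \eqref{eq:no kink} shows that the set of active neurons does not depend on $\xi$. So $Y_{k+1}$ has the rows $\mathbf 1\{\langle U_j,v\rangle>0\}MU_j^\top Y_k$, followed by the row $(0,\dots,0,1)$. The active rows stretch every vector in the range of $Y_k$ by a factor in $[e^{-\epsilon}G,e^\epsilon G]$. The last row adds at most $1$ to the operator norm. This maintains the invariant.

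\textbf{Exit layer.} Keep the same notation, with $k=L$. For $j>u$, require $\langle U_j,v\rangle\le-\|v\|_2/4$. This has probability at least $1/4$ by (F1), and it keeps neuron $j$ inactive by \eqref{eq:no kink}. For $j\le u$, require
\begin{equation}\label{eq:exit}
\|MY_L^\top U_j-(\beta_L/\zeta)\mathbf e_j\|_2\le\rho'\beta_L .
\end{equation}
The preactivation of neuron $j$ is then within $2\rho'\beta_L$ of $\beta_L\xi[j]/\zeta$, and hence within $\rho\beta_L$ of $\beta_Ly[j]\ge0$. The same is true of its activation.

By (F2), the vector $MY_L^\top U_j$ has density at least $c(M\|Y_L\|)^{-(u+1)}$ on the centered ball of radius $cM(e^{-\epsilon}G)^L$. That ball contains the one in \eqref{eq:exit}, since $2\beta_L/\zeta=2(e^{-\epsilon}G)^L/W$ and $M\ge W^{-1/2}$. As $\|Y_L\|\le(e^{2\epsilon}G)^L/\epsilon$, the event \eqref{eq:exit} has probability at least $(c\rho e^{-6\epsilon L}/(GW^4))^{u+1}$.

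Multiply the probabilities of the three stages, and absorb powers of $W$ into $e^{-CW}$. The coefficient of $-\epsilon L$ in the exponent is $9u(u+1)+1\le10(s+2)^2$, which proves the lemma.
\end{proof}

\subsection{Coding gadget}

Let $q:=\lceil\log_2(32F/\tau)\rceil$ and $N:=3^{sq}$. Then $q\le C\ell_1$ and $N\le C\ell_0$.

\begin{lemma}\label{lem:code}
There are blocks $\Enc:\R^p\to\R$ and $\Dec:\R\to\R^{s+1}$, of depth at most $C\ell_1$, with the following properties. The block $\Enc$ has width at most $w+C$ and parameters bounded by $CAnF/\tau$. The block $\Dec$ has width and parameters bounded by $C$. For every $i$, the code $z_i:=\Enc(x_i)$ satisfies
\[
z_i\in\{0,\tfrac1N,\dots,\tfrac{N-1}N\},\qquad\Dec(z_i)\in[0,1]^{s+1},\qquad\big\|8F\,(I_s\ \ {-\mathbf 1})\,\Dec(z_i)-y_i\big\|_\infty\le\tfrac34\tau .
\]
\end{lemma}

\begin{proof}
For an offset $\chi\in[\frac14,\frac12]$, let $t_i=g_{\theta^\star}(x_i)/(8F)+\chi\mathbf 1\in[0,\frac34]^s$. Choose $\chi$ so that each of the $ns$ numbers $2^qt_i[j]$ is at least $1/(4ns)$ away from the integers. This is possible, because each number excludes a fraction $1/(2ns)$ of the offsets.

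\textbf{Encoder.} The first $d+1$ layers compute $t_i$. Let $\Lambda=4ns2^q$. For $0\le l<q$, let $t$ be the fractional part of $2^lt_i[j]$. Since $2^{q-l}(t-\frac12)$ and $2^qt_i[j]$ differ by an integer, we have $|t-\frac12|\ge1/\Lambda$. The next binary digit is therefore exactly
\[
\delta=\sigma\big(\Lambda(t-\tfrac12)\big)-\sigma\big(\Lambda(t-\tfrac12)-1\big),
\]
and the next fractional part is $2t-\delta$. Using two layers per digit, extract the first $q$ digits of each coordinate. Call them $\delta_1,\dots,\delta_{sq}$, and accumulate $z_i=\sum_l2\delta_l3^{-l}$. All stored quantities are nonnegative, so ReLU layers copy them unchanged.

\textbf{Decoder.} A number $z$ of this form is below $1/3$ if $\delta_1=0$, and at least $2/3$ if $\delta_1=1$. Hence $\delta_1=\sigma(3z-1)-\sigma(3z-2)$, and $3z-2\delta_1$ encodes the remaining digits. Iterate, accumulate $2^{-q}\lfloor2^qt_i\rfloor$ in $s$ neurons, and output $\chi$ in one more. Rounding contributes an error of at most $8F2^{-q}\le\tau/4$, and the witness contributes at most $\tau/2$.
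\end{proof}

\subsection{Counting gadget}

The next block removes an arbitrarily large scale $b$, and the precision it needs does not depend on $b$.

\begin{lemma}\label{lem:counter}
There is a block $\Cnt:\R^2\to\R$ of width $3$ and depth $N+2$, with parameters in $[-4,4]$, such that the following holds for all $\rho\le C^{-N}$, $b\ge6$ and $z\in\{0,\frac1N,\dots,\frac{N-1}N\}$. If $\widetilde{\Cnt}$ has parameters within $\rho$ of those of $\Cnt$, and $\|y-b(z,1)\|_\infty\le\rho b$, then $|\widetilde{\Cnt}(y)-z|\le48^{N+2}\rho$.
\end{lemma}

\begin{proof}
The first layer computes $P_0=\sigma(y[1]+\frac{y[2]}{3N})$, $P_0'=\sigma(y[1]+\frac{2y[2]}{3N})$ and $Z_0=0$. For $i=1,\dots,N$, let
\[
P_i=\sigma(4P_{i-1}-3P'_{i-1}),\qquad P'_i=\sigma(3P_{i-1}-2P'_{i-1}),\qquad Z_i=\sigma(Z_{i-1}+\tfrac1N-P_{i-1}).
\]
The last layer outputs $\sigma(1-\frac1N-Z_N)$.

First take exact parameters and $y=b(j/N,1)$. By induction, for $i\le j$,
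\[
P_i=\tfrac bN(j-i+\tfrac13),\qquad P_i'=\tfrac bN(j-i+\tfrac23),\qquad Z_i=0 .
\]
At step $j+1$, all three preactivations are at most $-b/(6N)$, so that layer is zero. From then on $P_i=P_i'=0$ and $Z_i=(i-j-1)/N$. The output is $j/N$.

Now perturb the parameters and the input. Each exact layer is $12$-Lipschitz. With Lemma \ref{lem:lift}(i), the preactivations at step $j+1$ move by at most $3\cdot48^{N+2}\rho b<b/(6N)$. That layer is therefore still exactly zero. Apply Lemma \ref{lem:lift}(i) again, to the remaining layers with input $0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:denominator}}

Let $\ell$ be the level of the assumption, and let $\mathcal L=\ell\log(AGWnF/\tau)$, so that $K=Ww\ell+w^2\ell\mathcal L$. Every stage below uses the precision $\rho=e^{-C_1\mathcal L}$, for a large constant $C_1$. The symbol $\approx$ means equality up to an error $\rho e^{C\mathcal L}$ in each coordinate, where $C$ does not depend on $C_1$. We impose conditions on disjoint groups of layers, so their probabilities multiply. We follow a training input $x_i$ through the network; the conditions do not depend on $i$. First let $\ell=\ell_1$.

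\begin{enumerate}[label=\Roman*.]
\item \textbf{Encode.} Lift $\Enc$ by Lemma \ref{lem:lift}. The state is $az$, with $z\approx z_i$ and $e^{-C\mathcal L}\le a\le\frac12$.
\item \textbf{Amplify.} Apply Lemma \ref{lem:amplifier} with $u=1$ and a length $L$ chosen below. The state is $bz$, with $b:=a\beta_L$ and a new $z\approx z_i$.
\item \textbf{Attenuate.} In one layer, require the first neuron to have its first weight in $[\frac{1-\rho}{Wb},\frac1{Wb}]$ and its bias in $[0,\frac\rho W]$. Switch off the others. The state is $z/W$, with $z\approx z_i$.
\item \textbf{Decode.} Lift $\Dec$, which is $e^{C\mathcal L}$-Lipschitz, with $a_0=1/W$. The state is $a'y$, with $y\approx\Dec(z_i)$ and $e^{-C\mathcal L}\le a'\le\frac12$.
\item \textbf{Restore the scale.} Apply Lemma \ref{lem:amplifier} with $u=s+1$ and the least $L'$ for which $b':=a'\beta_{L'}\ge16FW$. Then $L'\le C\mathcal L/\log G$ and $b'\le e^{C\mathcal L}$. The state is $b'y$, with $y\approx\Dec(z_i)$.
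\item \textbf{Read out.} Require the first $s+1$ columns of $R$ to be within $\rho$ of $\frac{8F}{b'}(I_s\ \ {-\mathbf 1})$. These entries are at most $1/W\le M$ in magnitude.
\end{enumerate}

Apart from the $L$ free layers of stage II, we have used at most $C\mathcal L/\log G\le D/2$ layers. Choose $L\ge D/2$ so that the total is $D$. Then $b\ge e^{-C\mathcal L}G^{D/4}\ge6$, so the weight in stage III is admissible. By Lemma \ref{lem:code}, the output is within $\frac34\tau+\rho e^{C\mathcal L}$ of $y_i$. This is at most $\tau$ for large $C_1$, so all these parameters lie in $S$.

Stages I, IV and VI have probability at least $e^{-CK}$. Stages II and V together have probability at least $e^{-\eta D-CK}$. Stage III has probability at least $e^{-CK}/b\ge e^{-CK}G^{-D}$. Hence
\[
\Pi(S)\ge G^{-D}e^{-\eta D-CK}\ge G^{-1.01D}.
\]

Now let $\ell=\ell_0$, so that $N\le C\ell$. Give $\Enc$ a second output equal to $1$, and take $u=2$ in stage II. The resulting state is $by$, with $y\approx(z_i,1)$. Replace stage III by a lift of $\Cnt$ with $a_0=1$. Lemma \ref{lem:counter}, applied with precision $\rho e^{C\mathcal L}$, shows that the new state is $(8W)^{-(N+2)}z$ with $z\approx z_i$. Continue with stage IV, now with $a_0=(8W)^{-(N+2)}\ge e^{-C\mathcal L}$. The new stage III has probability at least $e^{-CK}$, and the other estimates are unchanged. Hence $\Pi(S)\ge e^{-\eta D-CK}\ge G^{-0.01D}$. \qed

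\section{The price of a wide neck}

Let $\bar h_k=(h_k,1)$. Define the direction entering layer $k$ and the normalized gain of that layer by
\[
v_k(x):=\frac{\bar h_{k-1}(x)}{\|\bar h_{k-1}(x)\|_2},\qquad\gamma_k(x):=\frac{\|\sigma(V_kv_k(x))\|_2}{\sqrt{W/6}} .
\]
The direction $v_k(x)$ is independent of $V_k$. Since $\|h_k\|_2=G\gamma_k\|\bar h_{k-1}\|_2$ and $\|\bar h_0\|_2\ge1$,
\begin{equation}\label{eq:product}
\|h_D(x)\|_2\ge G^D\prod_{k=1}^D\gamma_k(x).
\end{equation}
For a fixed $h\ne0$ and $0<\alpha\le s$, (F1) and the independence of the rows of $R$ give
\begin{equation}\label{eq:readout}
\Pr[\|Rh\|_\infty\le B]\le\min\Big\{1,\frac{2B}{M\|h\|_2}\Big\}^s\le\Big(\frac{BW}{\|h\|_2}\Big)^\alpha .
\end{equation}
In Lemmas \ref{lem:one layer} and \ref{lem:two point}, $V$ is uniform on $[-1,1]^{W\times m}$, with $2\le m\le2W$.

\subsection{One input}

\begin{lemma}\label{lem:one layer}
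Let $v$ be a unit vector, let $\gamma=\|\sigma(Vv)\|_2/\sqrt{W/6}$, and let $\nu$ be the number of positive entries of $Vv$. For $j\in\{1,2\}$ and $0<\alpha\le0.96j$,
\[
\Pr[\gamma\le e^{-\eta}]\le e^{-cW},\qquad\E\big[\gamma^{-\alpha};\ \nu\ge j\big]\le e^{3\eta}.
\]
\end{lemma}

\begin{proof}
The variables $T_i=6\sigma((Vv)[i])^2$ are independent and sum to $W\gamma^2$. By (F1), $\E T_i=1$ and $\E T_i^2\le6$, so $\E e^{-\lambda T_i}\le e^{-\lambda+3\lambda^2}$ for $\lambda\ge0$. Take $\lambda=(1-e^{-2\eta})/6$. By Markov's inequality, the sum of any $W-k$ of the $T_i$ is at most $e^{-2\eta}W$ with probability at most $e^{\lambda k-3\lambda^2W}$. The case $k=0$ is the first claim.

If $\gamma\le t\le e^{-\eta}$ and $\nu\ge j$, then $j$ entries of $Vv$ lie in $(0,t\sqrt W]$, and the other $T_i$ sum to at most $e^{-2\eta}W$. By (F1) and independence,
\[
\Pr[\gamma\le t,\ \nu\ge j]\le W^j(t\sqrt W)^j\cdot2e^{-cW}\le2W^3e^{-cW}t^j .
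\]
Therefore
\[
\E[\gamma^{-\alpha};\ \nu\ge j]\le e^{\alpha\eta}+2W^3e^{-cW}\int_0^1\alpha t^{j-\alpha-1}\,dt\le e^{2\eta}+48W^3e^{-cW}\le e^{3\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:point}]
Take $\alpha=0.96j$. Apply \eqref{eq:readout} given the hidden layers, then \eqref{eq:product}, and then Lemma \ref{lem:one layer} to layers $D,D-1,\dots,1$ in turn. The probability is at most
\[
(BW/G^D)^\alpha e^{3\eta D}\le G^{-0.912jD}\,W^2\,G^{0.003D}\le G^{-0.9jD}.\qedhere
\]
\end{proof}

\subsection{All inputs in a cube}

\begin{lemma}[Two coincidences in one layer]\label{lem:two point}
Let $T$ be a compact subset of the unit sphere in $\R^m$, and let $v^\circ\in T$. Define $\phi(v)=\max_j(Vv)[j]$, the event $\mathcal A=\{\phi>0\text{ on }T\}$, and
\[
\omega=\min\big\{1,\ \inf\{\phi(v):v\in T,\ Vv\text{ has at least two positive entries}\}\big\}.
\]
For all $t_1,t_2>0$,
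\begin{equation}\label{eq:two point}
\Pr[\mathcal A,\ \phi(v^\circ)\le t_1,\ \omega<t_2]\le40W^4t_1\sqrt{t_2}.
\end{equation}
Consequently, $\E[\phi(v^\circ)^{-0.9}\omega^{-0.4};\ \mathcal A]\le CW^5$.
\end{lemma}

\begin{proof}
By (F1), $\Pr[0<\phi(v^\circ)\le t_1]\le Wt_1$. This proves \eqref{eq:two point} when $t_2>1/(2m)$. Assume $t_2\le1/(2m)$ and put $\delta=\sqrt{t_2}$. On the event in \eqref{eq:two point}, there is $v\in T$ such that $\phi(v)<t_2$ and two entries of $Vv$ lie in $(0,t_2)$. Let $P$ be the orthogonal projection onto $(v^\circ)^\perp$.

\textbf{Case 1: $\|Pv\|_\infty<\delta$.} Then $\|Pv\|_2^2\le\frac12$, so $|\langle v,v^\circ\rangle|\ge\frac12$. Also $\|VPv\|_\infty\le m\delta$. Hence two entries of $Vv^\circ$ have magnitude at most $2(t_2+m\delta)\le4m\delta$. Some entry of $Vv^\circ$ lies in $(0,t_1]$. So there are distinct indices $j,j'$ with $(Vv^\circ)[j]\in(0,t_1]$ and $|(Vv^\circ)[j']|\le4m\delta$. This has probability at most $8W^2mt_1\delta$.

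\textbf{Case 2: $\|Pv\|_\infty\ge\delta$.} Then $\langle v,a\rangle\ge\delta$ for one of the $2m$ vectors $a=\pm P\mathbf e_i$. For each $a$ such that $T_a=\{v\in T:\langle v,a\rangle\ge\delta\}$ is nonempty, define
\[
E_a:=\Big\{V\in\R^{W\times m}:\ 0<\phi(v^\circ)\le t_1,\ \ 0<\min_{T_a}\phi<t_2\Big\}.
\]
In this case $V$ lies in some $E_a$; the event $\mathcal A$ supplies the two lower bounds. For $t\ge0$, the shift $V\mapsto V+t\mathbf 1a^\top$ leaves $Vv^\circ$ unchanged and raises $\min_{T_a}\phi$ by at least $\delta t$. So, along any line in this direction, the values of $t$ that give a point of $E_a$ have length at most $t_2/\delta=\delta$.

Let $\varepsilon=1/(Wm)$. Let $V'$ be uniform on $[-1-\varepsilon,1+\varepsilon]^{W\times m}$, and let $t$ be independent and uniform on $[0,\varepsilon]$. Since $\|a\|_\infty\le1$, every translate of this larger cube by $t\mathbf 1a^\top$ contains $[-1,1]^{W\times m}$. The ratio of the two volumes is $(1+\varepsilon)^{Wm}\le3$. Hence
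\[
\Pr[V\in E_a]\le3\Pr[V'+t\mathbf 1a^\top\in E_a]\le3\cdot Wt_1\cdot\frac\delta\varepsilon=3W^2mt_1\delta .
\]
The two cases total at most $(8W^2m+6W^2m^2)t_1\delta\le40W^4t_1\delta$, which is \eqref{eq:two point}.

On $\mathcal A$, we have $0<\phi(v^\circ)\le\sqrt m$ and, by compactness, $0<\omega\le1$. Split both ranges dyadically. The piece with upper endpoints $t_1,t_2$ contributes at most $CW^4t_1^{0.1}t_2^{0.1}$ to the expectation. These contributions sum to at most $CW^5$.
\end{proof}

The factor $W^5$ is too large to pay in every layer. We pay it only where the gain is atypical. Call layer $k$ \emph{weak at $x$} if $\gamma_k(x)<e^{-2\eta}$.

\begin{lemma}[Few weak layers]\label{lem:weak}
Let $J=C_2D\log(GW)/W$, for a large constant $C_2$. With probability at least $1-G^{-2D}$ under $\Pi$, no $x\in\X$ has more than $J$ weak layers.
\end{lemma}

\begin{proof}
Each $MV_k$ has operator norm at most $M\sqrt{2W^2}\le GW$. Normalization is $1$-Lipschitz on vectors of norm at least $1$, and $\|\bar h_{k-1}\|_2\ge1$. So every $\gamma_k$ is $(GW)^D$-Lipschitz in $x$, whatever the weights. Fix a Euclidean net of $\X$ with radius $(e^{-\eta}-e^{-2\eta})(GW)^{-D}$ and size at most $C(GW)^{pD}$.

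If $x$ has more than $J$ weak layers, then a net point has $\gamma_k\le e^{-\eta}$ in those layers. For a fixed point and a fixed set of more than $J$ layers, this has probability at most $e^{-cWJ}$, by Lemma \ref{lem:one layer} and successive conditioning. The union bound gives $C(GW)^{pD}2^De^{-cWJ}\le G^{-2D}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Fix $x^\circ\in Q$. For layer $k$, let $\phi_k,\omega_k,\mathcal A_k$ be as in Lemma \ref{lem:two point}, with $V=V_k$, $T=v_k(Q)$ and $v^\circ=v_k(x^\circ)$. The set $T$ and the point $v^\circ$ depend only on earlier layers. Define
\[
\xi_k=e^{\eta}\gamma_k(x^\circ)^{-0.9}\ \text{ on }\{\gamma_k(x^\circ)>0\},\qquad
\xi'_k=W\phi_k(v_k(x^\circ))^{-0.9}\omega_k^{-0.4}\ \text{ on }\mathcal A_k,
\]
and set each to zero otherwise. By Lemmas \ref{lem:one layer} and \ref{lem:two point}, their expectations given the earlier layers are at most $e^{4\eta}$ and $W^7$, respectively.

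Let $\mathcal H$ be the event that $\kappa_\theta\ge1$ on $Q$, that $\kappa_\theta(x^*)\ge2$ for some $x^*\in Q$, and that the conclusion of Lemma \ref{lem:weak} holds. It depends only on the hidden layers, and it implies every $\mathcal A_k$. On $\mathcal H$, consider the quantity $\gamma_k(x^\circ)^{-0.9}\gamma_k(x^*)^{-0.4}$. It is at most $\xi_k$ if layer $k$ is not weak at $x^*$. It is always at most $\xi'_k$, because $\gamma_k(x)\ge\phi_k(v_k(x))/\sqrt W$ and $\phi_k(v_k(x^*))\ge\omega_k$. By \eqref{eq:product}, on $\mathcal H$,
\[
\Big(\max_Q\|h_D\|_2\Big)^{-1.3}\le\|h_D(x^\circ)\|_2^{-0.9}\|h_D(x^*)\|_2^{-0.4}\le G^{-1.3D}\sum_{|I|\le J}\ \prod_{k\in I}\xi'_k\prod_{k\notin I}\xi_k ,
\]
where $I$ ranges over sets of layers. The right side no longer involves $x^*$. By successive conditioning, the expectation of the sum is at most
\[
e^{4\eta D}\sum_{|I|\le J}W^{7|I|}\le e^{4\eta D}\,W^{8J}\,(1+1/W)^D\le G^{0.01D}.
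\]
The last step uses $W\ge C_0$ and $J\log W\le CD\log G\cdot(\log W)^2/W$.

Finally, given the hidden layers, apply \eqref{eq:readout} with $\alpha=1.3$ at a point of $Q$ that maximizes $\|h_D\|_2$. The probability in the lemma is at most
\[
G^{-2D}+(BW)^{1.3}G^{-1.29D}=G^{-2D}+W^{1.3}G^{-1.225D}\le G^{-1.2D}.\qedhere
\]
\end{proof}

\section{Proofs of main results}\label{apdx:main}

\subsection{Proofs of Theorems \ref{thm:neck} and \ref{thm:step}}

Take $j=2$ for Theorem \ref{thm:neck} and $j=1$ for Theorem \ref{thm:step}. In both cases, Lemmas \ref{lem:denominator} and \ref{lem:point} give, for every $x\in\X$,
\[
\Pr\big[\kappa_{\hat\theta}(x)\ge j,\ \|g_{\hat\theta}(x)\|_\infty\le B\big]\le G^{-0.79D}.
\]
Every interpolator has $\|g_\theta(x_i)\|_\infty\le F+1\le B$. So the claim about training inputs fails with probability at most $nG^{-0.79D}\le G^{-0.78D}$. By Fubini's theorem and Markov's inequality, the claim about $\mu_X$ fails with probability at most $G^{-0.45D}$. These sum to at most $G^{-D/3}$. \qed

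\subsection{Proof of Theorem \ref{thm:everywhere}}

Divide $\X$ into $\lfloor G^{0.08D/p}\rfloor^p$ congruent closed cubes. Their side length is at most $r_0$. If the conclusion fails at $x$, then a cube containing $x$ satisfies the event of Lemma \ref{lem:cube}. By Lemma \ref{lem:denominator}, this has probability at most $G^{0.08D}G^{-1.2D}G^{1.01D}\le G^{-D/10}$. \qed

\subsection{Proof of Corollary \ref{cor:robust}}

Suppose the supremum is $t'<t$. On $\Ball(x,2r)$, we then have $\|g_{\hat\theta}\|_\infty\le B$ and $g_{\hat\theta}\notin\{o_1,\dots,o_D\}$, so that $\kappa_{\hat\theta}\ge1$. Theorem \ref{thm:everywhere} gives $\kappa_{\hat\theta}\le1$ on $\Ball(x,r)$. By Remark \ref{rem:neck}, the continuous map
\[
\Psi(z):=\pi g_{\hat\theta}(\psi(z))-\pi f(x),\qquad z\in[-t,t]^2,
\]
takes its values in a finite union of lines. It also satisfies $\|\Psi(z)-z\|_\infty\le t'$. For any $y$ with $\|y\|_\infty\le t-t'$, the map $z\mapsto z-\Psi(z)+y$ therefore sends $[-t,t]^2$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(z)=y$. So the image of $\Psi$ contains a square, a contradiction. \qed

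\subsection{Proof of Remark \ref{rem:gen}}

A fixed $\theta$ with $\Delta_\tau(\theta)>t$ interpolates the sample with probability at most $e^{-tn}$. By Fubini's theorem and Lemma \ref{lem:denominator}, $\Pr[\Delta_\tau(\hat\theta)>t]\le G^{1.01D}e^{-tn}$. \qed

\section{Full examples}\label{apdx:examples}

\paragraph{Example: the identity map.} Here $w=2p$ and $d=A=F=1$, so $\ell_1=\log(e/\tau)$ and \eqref{eq:identity regime} implies Assumption \ref{ass:deep}. We work on the events of Theorems \ref{thm:neck} and \ref{thm:everywhere}.

A correctly predicted input with $\kappa_{\hat\theta}=0$ is within $\tau$ of a default output. Such inputs have mass at most $D\tau^p$. Correctly predicted inputs with $\kappa_{\hat\theta}\ge2$ have mass at most $G^{-D/3}$. This proves \eqref{eq:id1}.

Let $r_0\le r<1$. The identity is $(r,r)$-planar at every $x$ with $\|x\|_\infty\le1-r$. If also $\|x-o_k\|_\infty\ge3r$ for all $k$, then Corollary \ref{cor:robust} gives an error of at least $r$ within distance $2r$ of $x$. These points $x$ have mass at least
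\[
(1-r)^p-D(3r)^p .
\]
Taking $r=3t/2$ proves \eqref{eq:id2}, which is vacuous for $t\ge1/5$. For $r=D^{-1/p}/5$, which exceeds $r_0$, the mass is positive. This proves \eqref{eq:id3}.

For the upper bound on the sample size, let $M\ge1$. Every $g_\theta$ is $(MW)^{D+1}$-Lipschitz in the sup norm, and $MW\le6G^2$. If every point of $\X$ is within $\frac\tau2(MW)^{-(D+1)}$ of a sample point, then every interpolator has uniform error at most $2\tau$. Since $\tau\ge G^{-D}$, a union bound over a grid shows that $G^{CD}$ samples achieve this with high probability.

\paragraph{Example: targets of rank at least two.} Let $x^\circ$ be the given point. Apply the inverse function theorem on a suitable plane through $x^\circ$. This gives a projection $\pi$, numbers $t_0>0$ and $\Gamma\ge1$, and a $\Gamma$-Lipschitz map $\psi:[-t_0,t_0]^2\to\X$ with $\pi f(\psi(z))=\pi f(x^\circ)+z$. We may assume that $f$ is $\Gamma$-Lipschitz on a neighborhood of the image of $\psi$.

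Let $t=t_0/(7\Gamma^2\sqrt D)$ and $r=\Gamma t$. For large $D$ we have $r\ge r_0$. Moreover, for $\|z\|_\infty\le t_0/2$, the target is $(r,t)$-planar at $\psi(z)$, and on $\Ball(\psi(z),2r)$ it stays within $2\Gamma^2t$ of $f(\psi(z))$. The points $z$ for which $\pi f(x^\circ)+z$ is within $3\Gamma^2t$ of some $\pi o_k$ have area at most $36D\Gamma^4t^2<t_0^2$. So some $z$ with $\|z\|_\infty\le t_0/2$ avoids them. Corollary \ref{cor:robust} at $\psi(z)$ gives an error of at least $t$.

\paragraph{Example: a straight line.} The function $g_{\hat\theta}$ is piecewise linear and takes finitely many values on $\{\kappa_{\hat\theta}=0\}$. Its derivative therefore vanishes almost everywhere on that set, and Theorem \ref{thm:step} gives the first claim.

With probability at least $1-2(7/8)^n$, the sample has a point below $-3/4$ and a point above $3/4$. Then $g_{\hat\theta}$ takes every value in $[-\frac12,\frac12]$. All but at most $D$ of these values are taken on the set $\{\kappa_{\hat\theta}\ge1,\ |g_{\hat\theta}|\le B\}$, which has length at most $2G^{-D/3}$. A function that maps this set onto a set of length at least $1$ has Lipschitz constant at least $G^{D/3}/2$.

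\end{document}
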